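# Optimal Paths at Any Noise Level: Universal Two-Sided Bounds for the Stochastic Integrate-and-Fire Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast inference methods for integrate-and-fire networks replace the random membrane potential with its most likely time course, which is justified only for vanishing noise. We extend this approach to any level of Gaussian white noise, any given synaptic input, and any inter-spike interval observed with a finite time resolution. A moving threshold, read off the zero-noise optimal path, gives the mean distance to threshold and the standard deviation of the conditioned potential at every instant. An explicit integral gives the error of the optimal-path log-likelihood. These estimates are two-sided and hold up to universal multiplicative constants. They apply to a Brownian bridge below any lower semicontinuous boundary that is positive at both ends. Adding the integral to the action yields upper and lower bounds on the log-likelihood that are concave in the couplings. For arbitrary continuous Gaussian fluctuations, a less explicit formula determines the error within a factor of two. We also compute the exact coefficient of the $\sigma^{-2/3}$ term of the weak white-noise expansion for every fixed boundary. Finally, for a noise-driven neuron with constant current, the corrected procedure recovers the current as $\sigma\to0$, while the uncorrected one does not.

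## 1 Introduction

Simultaneous recordings of many neurons make it possible to fit mechanistic network models to spike trains. For the stochastic integrate-and-fire model, the fit rests on the probability that the potential stays below threshold between two spikes. This is a boundary-crossing problem for Brownian motion. The boundary is shaped by the synaptic input, and can be discontinuous or very rough (Taillefumier and Magnasco, 2013).

A classical approach is to compute this probability numerically (Paninski, Pillow and Simoncelli, 2004). An alternative is to keep only the most likely path of the potential (Paninski, 2006; Cocco, Leibler and Monasson, 2009; Koyama and Paninski, 2010). Monasson and Cocco (2011) turned this idea into an algorithm for large recordings, the Fixed Threshold procedure. They also observed its main defect: a noisy potential keeps away from the threshold, while the optimal path touches it. They compensated with a heuristic Moving Threshold, calibrated on a neuron without synaptic input.

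This leaves three questions. How far from threshold does the potential stay for a given input? How large is the error on the likelihood? Is there an optimal-path principle valid at finite noise?

We answer all three, up to constants that do not depend on the input, the leak, the noise level, the length of the interval or the time resolution. Section 2 gives the definitions and Section 3 the results. The proofs are in the Appendices.

## 2 Materials and Methods

### 2.1 Definition of the model and of the likelihood

Consider one inter-spike interval $[0,T]$, and set the capacitance to one. Without the threshold $V_{th}>0$, the potential obeys

$$dV=(-gV+I)\,dt+dQ(t)+\sigma\,dW,\qquad V(0)=0 .$$

Here $g\ge0$ is the conductance, $I$ the current and $W$ a Brownian motion. The synaptic charge $Q$ is any given right-continuous function with left limits and $Q(0)=0$. In statements about inference, $Q$ is linear in the couplings $J_j$. For instantaneous synapses, $Q=\sum_jJ_jN_j(t)$, where $N_j$ counts the spikes of input $j$.

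For a time resolution $\delta\in(0,T)$, we define the likelihood of the interval by

$$q=p_0\;\mathbb P\big(V\le V_{th}\text{ on }[0,T-\delta]\ \big|\ V(T)=V_{th}\big),$$

where $p_0$ is the Gaussian density of $V(T)$ at $V_{th}$. Brackets $\langle\cdot\rangle$ denote averages given both conditions.

If $g=0$ and no input arrives in $[T-\delta,T]$, the first-passage density is exactly $q\,(V_{th}-\langle V(T-\delta)\rangle)/\delta$. For $g>0$ this holds in the limit $\delta\to0$ (Durbin, 1985). Theorem 1 estimates the extra factor.

### 2.2 Reduction to a Brownian bridge below a wall

Let $\zeta(t)=\int_0^te^{2gt'}dt'$, $s=\zeta(t)/\zeta(T)$ and $\alpha(t)=\sigma e^{-gt}\sqrt{\zeta(T)}$. Given $V(T)=V_{th}$,

$$V(t)=\bar V(t)+\alpha(t)B_s ,$$

where $\bar V$ is affine in $(I,J)$ and independent of $\sigma$. The process $B$ is a standard Brownian bridge on $[0,1]$, with variance $v(s)=s(1-s)$. Hence

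$$q=p_0P,\qquad P=\mathbb P(B\le b),\qquad b=(V_{th}-\bar V)/\alpha .$$

We set $b=+\infty$ for $t>T-\delta$. At a jump, $b$ takes the smaller of its values before and after the jump.

From now on, a **wall** is any lower semicontinuous $b:[0,1]\to(-\infty,+\infty]$ with $b(0)>0$ and $b(1)>0$. Every wall has $P>0$. Since $(1+\zeta)B_{\zeta/(1+\zeta)}$ is a Brownian motion, this setting also covers the survival probability of an unpinned potential.

### 2.3 The optimal path and the finite-noise correction

Let $H$ be the space of absolutely continuous functions $k$ vanishing at $0$ and $1$, with finite action $A(k)=\frac12\int_0^1k'^2$. Let $h$ be the largest convex function below $b$ that vanishes at $0$ and $1$. It is Lipschitz, and $\nu=h''$ is a finite measure carried by the compact set of **contacts** $\{h=b\}\subset(0,1)$. For $k\in H$,

$$A(h-k)=A(h)+\int k\,d\nu+A(k). \tag{1}$$

So $h$ minimizes the action below the wall, and $V^*=\bar V+\alpha h$ is the Fixed Threshold optimal potential.

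If $\eta^*$ is the optimal noise, then $h'=\sqrt{\zeta(T)}\,e^{-gt}\eta^*/\sigma$ up to an additive constant. In the language of Monasson and Cocco, $\nu$ has atoms at the active contacts and a density along the passive ones.

We define the **correction** $D=-\log P-A(h)$. With $L^*=-\frac12\int\eta^{*2}dt$,

$$\log q=\frac{L^*}{\sigma^2}-\frac12\log\big(2\pi\operatorname{Var}V(T)\big)-D .$$

The middle term does not depend on $(I,J)$, so $D$ is the entire error of the optimal-path method. The Cameron–Martin formula gives

$$e^{-D}=\mathbb E\Big[e^{\int B\,d\nu};\,B\le b-h\Big]\le\mathbb P(B\le b-h), \tag{2}$$

because $B\le0$ at the contacts on this event. In particular $D\ge0$.

### 2.4 The moving threshold

For $0<s<1$, set

$$\rho(s)=\max\Big\{r>0:\ r^2\le v(s),\quad r\,\nu\big((s-r^2,s+r^2)\big)\le1\Big\}, \tag{3}$$

and $\rho(0)=\rho(1)=0$. Thus $\rho^2$ is the time over which the optimal path is straight to within the size of the noise. Comparing nested windows shows that $\rho^2$ is 1-Lipschitz. Our moving threshold is

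$$V^M_{th}(t)=V_{th}-\alpha(t)\rho(s).$$

It is computed from the output of the Fixed Threshold procedure alone.

### 2.5 The cost of confinement

For a nonnegative wall $w$, the cost of staying in a tube of half-width $w$ is

$$\Phi(w)=-\log\mathbb P(|B|\le w).$$

To define its explicit counterpart, use the time $x=\frac12\log\frac{s}{1-s}\in\mathbb R$. In the bulk of a long interval, $x$ is time in units of $1/g$. Let $\kappa(x)=w(s)/\sqrt{v(s)}$ be the width in units of the free standard deviation, and put

$$d(x)=\inf_y\big\{\kappa(y)+|x-y|^{1/2}\big\},\qquad U(z)=\Big(z+\frac1{z^2}\Big)e^{-z^2/2},\qquad \Xi(w)=\int_{\mathbb R}U(d(x))\,dx , \tag{4}$$

with $U(0)=\infty$ and $U(\infty)=0$.

The function $U$ is decreasing. It is convex, since $e^{z^2/2}U''=6z^{-4}+3z^{-2}+1-3z+z^3>0$. As $d$ is concave and nondecreasing in $w$, the functional $\Xi$ is convex and nonincreasing.

Below, $c$ and $C$ are positive universal constants that may change from line to line, and $f\asymp f'$ means $cf'\le f\le Cf'$.

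## 3 Results

### 3.1 Distance to threshold and fluctuations of the potential

Let $m(s)$ and $\varsigma(s)$ be the mean and the standard deviation of $B_s$ given $B\le b$.

**Theorem 1.** *For every wall, at every $s\in(0,1)$,*

$$0\le h-m\le C\rho,\qquad b-m\asymp\max(b-h,\rho),\qquad \varsigma\asymp\rho .$$

For the neuron, at every $t\in(0,T-\delta]$ where $Q$ is continuous, this reads

$$V_{th}-\langle V\rangle\asymp V_{th}-\min(V^*,V^M_{th}),\qquad \big\langle(V-\langle V\rangle)^2\big\rangle^{1/2}\asymp V_{th}-V^M_{th}.$$

Clipping the optimal path at the moving threshold therefore gives the right distance to threshold, within a constant factor. The size of the fluctuations depends on the wall only through its convex minorant.

For weak noise, (3) lowers the threshold by $\sigma^2/\Delta\eta$ at an isolated active contact where $\eta^*$ jumps by $\Delta\eta$. Along a passive contact it lowers it by about $[\sigma^4/(2g(I-gV_{th}))]^{1/3}$.

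### 3.2 An optimal-path principle for any Gaussian noise

The next result does not require white noise. Let $X$ be a centered Gaussian process with continuous paths on a compact metric space. Let $b$ take values in $(-\infty,+\infty]$, with $P=\mathbb P(X\le b)>0$. Let $A(k)$ be half the squared Cameron–Martin norm of $k$, and $\Phi(w)=-\log\mathbb P(|X|\le w)$. Define

$$A^*=\inf_{k\le b}A(k),\qquad D=-\log P-A^*,\qquad F_\lambda(b)=\inf_{k\le b}\big\{A(k)+\lambda\Phi(b-k)\big\}.$$

**Theorem 2.** *For $\lambda>0$, $F_\lambda$ is convex and nonincreasing in $b$, and*

$$F_{1/2}\le-\log P\le F_1 .$$

*Consequently $\frac12(F_1-A^*)\le D\le F_1-A^*$. In this generality, neither of the weights $\frac12$ and $1$ can be improved.*

The action has weight one on both sides, so the factor of two affects only the correction. The theorem applies to a whole spike train under colored noise, because the potential is an affine function of the noise once the reset times are given.

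### 3.3 The error of the optimal-path likelihood

We return to white noise. For $\lambda>0$, let

$$G_\lambda(b)=\inf_{k\in H,\ k\le b}\big\{A(k)+\lambda\,\Xi(b-k)\big\}.$$

**Theorem 3.** *(a) For every wall,*

$$D\asymp\Xi\big(\max(b-h,\rho)\big).$$

*(b) There are universal constants $0<\lambda_-<\lambda_+$ such that, for every wall,*

$$G_{\lambda_-}\le-\log P\le G_{\lambda_+}.$$

*Each $G_\lambda$ is convex and nonincreasing in $b$, and $G_\lambda-A(h)$ is comparable to $D$ with constants depending only on $\lambda$.*

There is no additive error and no limit is taken. Part (a) requires no optimization beyond finding $h$.

The formula covers regimes that are usually treated separately. Far from threshold, $U(d)\simeq d\,e^{-d^2/2}$ has the form of the Kramers escape rate. Along a passive contact, $U(d)\simeq d^{-2}$ is an entropic repulsion. An isolated active contact with small $\kappa$ contributes an amount of order $\log(1/\kappa)$.

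### 3.4 The exact weak-noise correction

Let $-\omega=-2.338\ldots$ be the first zero of the Airy function.

**Theorem 4.** *Fix a wall $b$, and let $f$ be the density of the absolutely continuous part of $\nu$. The correction $D_\sigma$ of the wall $b/\sigma$ satisfies*

$$\lim_{\sigma\to0}\sigma^{2/3}D_\sigma=2^{-1/3}\omega\int_0^1f(s)^{2/3}ds .$$

Take a neuron with finitely many instantaneous inputs, and let $\Delta$ be the total time that $V^*$ spends at threshold. Since $h''=b''$ at almost every contact, changing variables gives

$$D=2^{-1/3}\omega\,\Delta\,\Big[\frac{g\,(I-gV_{th})_+}{\sigma}\Big]^{2/3}+o(\sigma^{-2/3}).$$

With passive contacts, the leading correction thus depends on the current, and on the couplings through $\Delta$. A Gaussian expansion around $V^*$ that ignores the threshold misses this term.

### 3.5 Consequences for inference

Summing over the recorded intervals, define

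$$L=\sum\log q,\qquad \tilde L_\lambda=\sum\big(\log p_0-G_\lambda(b)\big).$$

Both $\log p_0$ and $b$ are concave in $\theta=(I,J)$, so $\tilde L_\lambda$ is concave in $\theta$. By Theorem 3, $L-C\sum D\le\tilde L_{\lambda_+}\le L$. Any maximizer $\hat\theta$ of $\tilde L_{\lambda_+}$ therefore satisfies

$$L(\hat\theta)\ge L(\theta)-C\sum D(\theta)\qquad\text{for every }\theta .$$

The loss is controlled by the correction at the competing parameter, for instance the true one. The Fixed Threshold procedure, by contrast, can select parameters at which its own error is enormous. This happens even for vanishing noise.

**Proposition 5.** *Let $g=V_{th}=1$, $Q=0$ and $0<I<1$. Fix $\delta,\lambda>0$, and infer the current from one interval generated by the model, with $\sigma$ known. As $\sigma\to0$, the maximizer of $L^*$ tends to $1$ in probability, whatever $I$ is. The maximizer of $\tilde L_\lambda$ tends to $I$ in probability.*

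## 4 Discussion

### 4.1 Comparison with previous studies

The idea of lowering the threshold is due to Monasson and Cocco (2011), who also observed numerically the drift of the inferred current toward $gV_{th}$. Their threshold depends on the input through an average current. Formula (3) is different, and depends on the local bending of the optimal path.

For general boundaries, the convex minorant and identity (2) underlie the bounds of Bischoff and Hashorva (2005). The expansion of Hashorva, Mishura and Shevchenko (2021) for general Gaussian processes leaves a remainder $o(1/\sigma)$, which here is the whole of $D$. Integral tests identify classes of boundaries that behave like constant ones (see Aurzada and Kramm, 2013).

For parabolic and circular walls, the exponent $1/3$ and the Airy constant are known from Groeneboom (1989) and Ferrari and Spohn (2005). Smith and Meerson (2019) treat smooth walls by physical arguments. The balance of scales in (3) is familiar for random walks in a weak potential (Hryniv and Velenik, 2004), and the $d^{-2}$ repulsion is classical (Fisher, 1984). To our knowledge, estimates uniform over all walls, as in Theorems 1 and 3, are new, as is Theorem 4 without regularity assumptions.

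The upper bound in Theorem 2 is the standard inequality for shifted symmetric sets (see Kuelbs, Li and Linde, 1994). The lower bound is a short deduction from the correlation inequality of Nakamura and Tsuji (2025). It uses a reflection about the barycenter, in the spirit of Milman and Pajor (2000). Weighted tubes were studied in the small-width limit by Lifshits and Linde (2002), and our count of rare crossings follows the method of Pickands (1969).

### 4.2 Limitations

The constants in Theorems 1 and 3 have not been optimized, and the proofs give poor numerical values. We have not tested $\tilde L_\lambda$ on data, and do not claim that its maximizer is consistent at fixed noise. The constants are uniform in $\delta$, but $D$ itself generally diverges logarithmically as $\delta\to0$. Only Theorem 2 covers colored noise.

## Appendix A. Results used in the proofs

Besides the Cameron–Martin formula, we use the following facts. They are stated in finite dimension, and pass to continuous paths through finite sets of times.

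**(T1)** Gaussian measures are log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973).

**(T2)** If $Y$ has a log-concave density with respect to the law of a centered Gaussian vector $X$, then $\mathbb E\,\chi(Y-\mathbb EY)\le\mathbb E\,\chi(X)$ for every convex $\chi$ (Hargé, 2004). By (T1), this applies to $B$ given $B\le b$.

**(T3)** A real log-concave variable is at most its mean with probability at least $1/e$ (Grünbaum, 1960). If it is nonnegative, its standard deviation is at most its mean (Barlow and Proschan, 1965). In particular $\varsigma\le b-m$.

**(T4)** For a centered Gaussian measure and symmetric convex sets $K_n$, $\mathbb P(\bigcap K_n)\ge\prod\mathbb P(K_n)$ (Royen, 2014). Integrating over level sets shows that even log-concave functions are positively correlated.

**(T5)** Let $(X_n)$ be a finite family of jointly Gaussian centered vectors whose covariance matrix is at most $p$ times its block diagonal. Then $\mathbb P(\bigcap\{X_n\in E_n\})\le\prod\mathbb P(X_n\in E_n)^{1/p}$ (Chen, Dafnis and Paouris, 2015).

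## Appendix B. The conditioned potential: proof of Theorem 1

Write $\mathbb P_b$ for the law of $B$ given $B\le b$.

### B.1 The force exerted by the wall

Let $k\ge0$ be piecewise linear with compact support in $(0,1)$. By the Cameron–Martin formula, the function $\lambda\mapsto\log\mathbb P(B+\lambda k\le b)$ has derivative $\int k'\,dm$ at zero. This function is nonincreasing, so $\int k'\,dm\le0$. Hence the continuous function $m$ is convex. Since $m\le b$ and $m(0)=m(1)=0$, we get $m\le h$.

Put $\mu=m''$. By (T1) the same function of $\lambda$ is concave, and so lies below its tangent at zero. At $\lambda=1$ this gives

$$\int k\,d\mu\le-\log\mathbb P_b(B\le b-k). \tag{5}$$

**Lemma 6.** *If $b-m\ge a>0$ on an open interval $S\subset(0,1)$, then $\mu(S)\le C(a^{-1}+|S|a^{-3})$.*

*Proof.* First assume $|S|\le a^2/3600$. Let $Z=B-m$, and let $s_0$ be the left end of $S$. By (T3), $\mathbb P_b(Z_{s_0}\le0)\ge1/e$. By (T2),

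$$\big\langle\sup_S|Z-Z_{s_0}|\big\rangle\le\mathbb E\sup_S|B-B_{s_0}|\le3|S|^{1/2}\le a/20 .$$

Markov's inequality gives $\mathbb P_b(\sup_SZ\le a/2)\ge1/e-1/10>1/4$. On this event, $B\le b-k$ for every $k\le a/2$ supported in $S$. Thus (5) yields $\mu(S)\le2\log4/a$. A longer interval is covered by at most $1+C|S|/a^2$ such open subintervals. ∎

### B.2 Displacement of the mean

Let $u=h-m$. Then $0\le u\le b-m$, $u(0)=u(1)=0$ and $u''=\nu-\mu$. Write $u'$ for the right derivative, which is right-continuous.

Suppose $u(s)=a>0$ and $u'(s)=p>0$. Let $s_1$ be the first time after $s$ at which $u'\le p/2$. Since $u(1)=0$, we have $s_1<1$. Since $u''\ge-\mu$, we have $\mu([s,s_1])\ge p/2$.

For $n\ge0$, the part of $[s,s_1]$ where $2^na\le u\le2^{n+1}a$ is an interval of length at most $2^{n+1}a/p$. On a neighborhood of it, $b-m\ge2^{n-1}a$. Summing Lemma 6 over $n$ gives

$$\frac p2\le\frac Ca+\frac C{pa^2},$$

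so $pa\le C$. Reversing time treats negative slopes. Therefore $|uu'|\le C_1$ almost everywhere, for a universal $C_1$. So $u^2$ is $2C_1$-Lipschitz, and $u^2\le4C_1v$.

Now let $a=u(s)>0$ and $r=\varepsilon a$, with $\varepsilon^2\le1/(4C_1)$. Then $r^2\le v(s)$, and $u\ge a/2$ on $S=(s-r^2,s+r^2)$. By Lemma 6 and the bound on the slope,

$$\nu(S)\le\mu(S)+2\sup_S|u'|\le C/a .$$

For a small universal $\varepsilon$, this gives $r\,\nu(S)\le1$. Hence $\rho(s)\ge\varepsilon u(s)$, which is the first assertion.

### B.3 Fluctuations

Fix $s$ and write $\rho=\rho(s)$.

*Upper bound.* If $\rho^2=v(s)$, then (T2) gives $\varsigma(s)\le\rho$. Otherwise $\nu$ charges every slightly larger window, so there is a contact $s'$ with $|s-s'|\le\rho^2$. There, $\varsigma(s')\le(b-m)(s')=u(s')\le C\rho(s')\le C\rho$. By (T2), $\varsigma(s)\le\varsigma(s')+|s-s'|^{1/2}\le C\rho$.

*Lower bound.* Let $k$ be the tent of height $\rho$ on $[s-\rho^2,s+\rho^2]$. Then $A(k)=1$ and

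$$Y=\int k'\,dB=\big(2B_s-B_{s-\rho^2}-B_{s+\rho^2}\big)/\rho .$$

Using $m\le h$, (3) and B.2,

$$\langle Y\rangle\ge-\int k\,d\nu-2u(s)/\rho\ge-C_2$$

for a universal $C_2$. By (T2), the conditional variance of $Y$ is at most $2$. Chebyshev's inequality shows that

$$E=\{B\le b,\ \ B_s\le m(s)+2\varsigma(s),\ \ Y\ge-C_2-3\}$$

has $\mathbb P_b(E)\ge1/2$. A path of $E$ lowered by $k$ is still below the wall. The Cameron–Martin formula therefore gives

$$\mathbb P_b\big(B_s\le m(s)+2\varsigma(s)-\rho\big)\ge\langle\mathbf 1_E\,e^{Y-1}\rangle\ge\tfrac12e^{-C_2-4}.$$

Either $\varsigma(s)\ge\rho/4$, or this is a deviation of at least $\rho/2$ from the mean with probability at least $c$. In both cases $\varsigma(s)\ge c\rho$.

Finally, $b-m\ge\varsigma\ge c\rho$ and $b-h\le b-m\le b-h+C\rho$. This proves the middle assertion. ∎

## Appendix C. Reflection about the mean path: proof of Theorem 2

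Convexity of $\Phi$, and hence of $F_\lambda$, follows from (T1). Monotonicity is clear.

For $k\le b$, the event $|X-k|\le b-k$ implies $X\le b$. The Cameron–Martin formula and Jensen's inequality on the symmetric set $\{|X|\le b-k\}$ give

$$-\log P\le A(k)+\Phi(b-k). \tag{6}$$

For the converse, let $m=\mathbb E[X\mid X\le b]$. It lies below $b$ and belongs to the Cameron–Martin space. We prove

$$-\log P\ge A(m)+\tfrac12\Phi(b-m). \tag{7}$$

**Finitely many constraints.** Let $\gamma$ be the standard Gaussian measure, and $K$ a convex set with $\gamma(K)>0$ and Gaussian barycenter $a$. The function

$$f(z)=\mathbf 1_K(a+z)\,e^{-a\cdot z-|a|^2/2}/\gamma(K)$$

is log-concave, and $f\,d\gamma$ is a centered probability law. Inequality (7) says exactly that

$$R(f):=\int f(z)f(-z)\,d\gamma(z)\ge1 .$$

This is a case of the inequality of Nakamura and Tsuji (2025). For completeness we derive it from (T4) by a doubling argument of the kind they use.

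Put $f^{\otimes}(y,z)=f(\frac{y+z}{\sqrt2})f(\frac{y-z}{\sqrt2})$, which is even and log-concave in $z$. Put $f_1(y)=\int f^\otimes(y,z)\,d\gamma(z)$. Rotation invariance and (T4) give

$$R(f)^2=\iint f^\otimes(y,z)f^\otimes(-y,z)\,d\gamma(z)\,d\gamma(y)\ge R(f_1).$$

By (T1), $f_1$ is log-concave, so we may iterate to get $R(f)^{2^n}\ge R(f_n)$. Here $f_n\,d\gamma$ is the law of the normalized sum of $2^n$ independent samples of $f\,d\gamma$. By the local central limit theorem, it converges in total variation to a centered Gaussian law, which is symmetric. Thus

$$R(f_n)\ge\Big(\int\min\big(f_n(z),f_n(-z)\big)\,d\gamma\Big)^2\longrightarrow1,$$

and $R(f)\ge1$.

**General case.** Choose a sequence of points dense in the finite part of the graph of $b$. Let $P_n$ and $m_n$ correspond to the first $n$ constraints. Their normalized indicators converge in $L^2$. So $P_n\to P$, and $m_n\to m$ in Cameron–Martin norm, hence uniformly.

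A path that satisfies $|X|\le b-m_n$ at the first $n$ points, for infinitely many $n$, satisfies $|X|\le b-m$ everywhere. The reverse Fatou lemma then gives (7).

Since $A(k)\ge A^*$ for $k\le b$, we have $F_{1/2}-A^*\ge\frac12(F_1-A^*)$, which gives the bounds on $D$.

**Optimality.** For one standard variable and $b\to\infty$, $F_\lambda\sim-2\lambda\log P$, so $\frac12$ cannot be raised. For the pair $(X,-X)$ and a constant $b>0$, $F_\lambda\le-\lambda\log P$, so $1$ cannot be lowered. ∎

## Appendix D. The cost of a tube: proof of Theorem 3

The process $X(x)=B_s/\sqrt{v(s)}$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|x-y|}$, and $ds=2v\,dx$. Let $\Psi$ be the standard Gaussian tail function.

**Lemma 7.** *Let $w$ be a nonnegative wall, with $d$ as in (4). For every $\Lambda\ge1$ there is a constant $C_\Lambda$, depending only on $\Lambda$, such that*

$$\Phi(w)\le\Phi(\sqrt v\,d)\le C\,\Xi(w), \tag{8}$$

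$$\Xi(w)\le C_\Lambda\Phi(\Lambda w)-C\log\mathbb P(B\le w). \tag{9}$$

*In particular $\Phi(w)\asymp\Xi(w)$.*

If $w$ vanishes somewhere, then $\Phi$ and $\Xi$ are infinite. If $w$ is infinite on $(0,1)$, they are zero. We exclude these cases. Then $\kappa$ has a positive minimum, $d$ is finite, and both tend to infinity with $|x|$. Moreover $d\le\kappa$ and $|d(x)-d(y)|\le|x-y|^{1/2}$.

### D.1 Proof of (8)

Partition $\mathbb R$ into cells, working outward from $0$. A cell starting where $d=z$ has length $\ell=\min(z^2,z^{-2})/100$. On it,

$$|d-z|\le\min(z,z^{-1})/10 .$$

Call the cell narrow if $z\le2$, and wide otherwise. A narrow cell contributes at least $c$ to $\Xi$, and a wide cell at least $cz^{-1}e^{-z^2/2}$. By (T4), it suffices to bound separately the cost of $|X|\le d$ on each wide cell and on each maximal run of narrow cells.

On a wide cell, $X$ has the law of $e^{-y}W(e^{2y})$ for $0\le y\le\ell$. By the reflection principle, the exit probability is at most $4\Psi(\sqrt{z^2-1/4})<1/2$. The cost is therefore at most $Cz^{-1}e^{-z^2/2}$.

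A run of narrow cells begins next to a wide cell, where $d\ge1$. So $|X|\le d/2$ there with probability at least $c$. Given $|X|\le d/2$ at the left end of a narrow cell, require the same at the right end, and $|X|\le d$ in between.

Scale space by $z$ and time by $z^2$. It is then enough that a process started in $[-0.55,0.55]$ stays in $[-0.9,0.9]$ and ends in $[-0.45,0.45]$. Its diffusion coefficient is fixed, its relaxation rate is at most $4$, and the duration lies in $[1/1600,1/100]$. This has probability at least $c$. By the Markov property, a run costs at most $C$ per cell. ∎

### D.2 Proof of (9)

Let $d_1$ be defined like $d$, with the infimum restricted to the compact set $\{\kappa\le2\}$. Let $d_2$ be defined like $d$, with $\tilde\kappa=\max(\kappa,2)$ in place of $\kappa$. Then $U(d)\le U(d_1)+U(d_2)$.

**Small widths.** In $\{\kappa\le2\}$, select a minimizer $x_j$ of $\kappa$, and write $\kappa_j=\kappa(x_j)$. Delete all $y$ with $|y-x_j|<\kappa(y)^2$, and repeat on the remaining compact set. The procedure terminates, and distinct selected points satisfy $|x_i-x_j|\ge\max(\kappa_i^2,\kappa_j^2)$.

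Suppose $y$ was deleted at step $j$, and $x_i$ is the selected point nearest to $x$. Then

$$\kappa(y)^2+|x-y|\ge\tfrac12\big(\kappa_j^2+|x-x_j|\big)\ge\tfrac16\big(\kappa_i^2+|x-x_i|\big).$$

For $j\ne i$, the second step uses $|x-x_j|\ge\max(|x-x_i|,\kappa_i^2/2)$. So $d_1(x)^2\ge\frac16(\kappa_i^2+|x-x_i|)$.

Let $\ell_i^-$ and $\ell_i^+$ be the distances from $x_i$ to the neighboring selected points on the left and right, infinite if there is none. Put $\beta_i^\pm=\min(\ell_i^\pm,1)/\kappa_i^2\ge1/4$. Since $U(z)\le Cz^{-2}e^{-z^2/4}$,

$$\int U(d_1)\le C\sum_{i,\pm}\log(1+\beta_i^\pm).$$

Given the selected values to its left, $X(x_i)$ is Gaussian with variance $1-e^{-2\ell_i^-}\ge c\kappa_i^2\beta_i^-$. The conditional probability of $|X(x_i)|\le\Lambda\kappa_i$ is therefore at most $(1+\beta_i^-)^{-c_\Lambda}$, for some $c_\Lambda>0$. Multiplying these bounds, and repeating with time reversed, gives $\int U(d_1)\le C_\Lambda\Phi(\Lambda w)$.

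**Large widths.** Make a new selection. In $\mathbb R$, select a minimizer $x_j$ of $\tilde\kappa$, and write $\kappa_j=\tilde\kappa(x_j)$. Delete the open interval of radius $\kappa_j^{-2}$ around it, and repeat as long as the minimum is finite. Only finitely many steps occur below any given level. So every $y$ with $\tilde\kappa(y)<\infty$ is deleted at some step $j$, and then

$$\tilde\kappa(y)+|x-y|^{1/2}\ge\kappa_j-\kappa_j^{-1}+|x-x_j|^{1/2}.$$

Integrating $U$ of the right side and summing over $j$ gives

$$\int U(d_2)\le C\sum_j\Psi(\kappa_j). \tag{10}$$

Restrict to any finite set of selected points. Let $N_n$ count those in $[n,n+1)$ with $X(x_j)>\kappa_j$. Take two points of one block with $\kappa_j\ge\kappa_i$, at distance $y\le1$. If both are counted, then $X(x_i)+X(x_j)>\kappa_i+\kappa_j$. This has probability $\Psi(z)$, where

$$z^2=\frac{(\kappa_i+\kappa_j)^2}{2(1+e^{-y})}\ge\kappa_i^2+\frac{\kappa_j^2-\kappa_i^2}4+\frac{\kappa_i^2y}3 .$$

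Since $e^{z^2/2}\Psi(z)$ decreases, this probability is at most

$$\Psi(\kappa_i)\,e^{-(\kappa_j^2-\kappa_i^2)/8-\kappa_i^2y/6}.$$

For each integer $l\ge0$, the points with $l\le\kappa_j^2-\kappa_i^2<l+1$ are at least $(\kappa_i^2+l+1)^{-1}$ apart. They contribute at most $C(l+1)e^{-l/8}\Psi(\kappa_i)$. Summing over $l$ and $i$ gives $\mathbb EN_n^2\le C\,\mathbb EN_n$. By Cauchy–Schwarz, $\mathbb P(N_n>0)\ge c\,\mathbb EN_n$.

By the Markov property, linear functionals of distinct blocks $n$ and $n'$ have correlation at most $e^{1-|n-n'|}$ in absolute value. As $1+2/(1-e^{-1})<5$, (T5) applies with $p=5$:

$$-\log\mathbb P(B\le w)\ge\tfrac15\sum_n\mathbb P(N_n>0)\ge c\sum_j\Psi(\kappa_j).$$

Exhausting the selected points and using (10) proves (9). ∎

### D.3 Proof of Theorem 3

Part (b) follows from Theorem 2, the relation $\Phi\asymp\Xi$ and the convexity of $\Xi$. For its last statement, $G_\lambda-A(h)$ is nonnegative, nondecreasing and concave in $\lambda$. Its values at any two positive weights are therefore comparable.

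For (a), let $w=\max(b-h,\rho)$.

*Lower bound on $D$.* By Theorem 1, $b-m\le\Lambda w$ for a universal $\Lambda$. By (7) and $A(m)\ge A(h)$, we get $\Phi(\Lambda w)\le\Phi(b-m)\le2D$. By (2), $-\log\mathbb P(B\le w)\le D$. So (9) gives $\Xi(w)\le CD$.

*Upper bound on $D$.* Define $\tilde d(x)^2=\inf_y\{\kappa(y)^2+|x-y|\}$. Then $\tilde d\le d\le\sqrt2\,\tilde d$, and $\tilde d^{\,2}$ is 1-Lipschitz. Set

$$\xi=2\min\big(\tilde d,(2-\tilde d)_+\big),\qquad k=\sqrt v\,\xi\in H .$$

Where $\tilde d\le1$, we have $k\ge\sqrt v\,d$. Where $\tilde d>1$, we have $\kappa>1\ge\rho/\sqrt v$, so $b-h=w\ge\sqrt v\,d$. Thus $b-h+k\ge\sqrt v\,d$ everywhere. Applying (6) to the path $h-k$, with (1) and (8), gives

$$D\le\int k\,d\nu+A(k)+C\,\Xi(w).$$

A change of variables shows that $A(k)=\frac14\int(\xi'^2+\xi^2)\,dx$. The integrand vanishes where $d\ge3$, and is at most $Cd^{-2}$ elsewhere. Hence $A(k)\le C\,\Xi(w)$.

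Finally, consider a cell of D.1 containing a contact $s$. At that point $d\le\kappa=\rho(s)/\sqrt{v(s)}\le1$, so the cell is narrow and $\ell\le\rho(s)^2/(81v(s))$. In the variable $s$, the cell has length at most $2e^{2\ell}v(s)\ell<\rho(s)^2$. By (3), its $\nu$-measure is at most $1/\rho(s)$, while $k\le C\rho(s)$ on it. Therefore $\int k\,d\nu$ is at most $C$ times the number of narrow cells, which is at most $C\,\Xi(w)$. ∎

## Appendix E. The Airy term: proof of Theorem 4

Choose $\varepsilon\in(0,\frac12)$ such that $b-h\ge\varepsilon$ on $[0,\varepsilon]\cup[1-\varepsilon,1]$, and let $S=[\varepsilon,1-\varepsilon]$. Take $f$ finite everywhere and zero off the contacts. By (2),

$$e^{-D_\sigma}=\mathbb E\Big[e^{\sigma^{-1}\int B\,d\nu};\,B\le(b-h)/\sigma\Big]. \tag{11}$$

Let $p$ be the centered Gaussian density of variance $\varepsilon$. On $S$, the law of $B$ is Wiener measure started from Lebesgue measure, weighted by $\sqrt{2\pi}\,p(B_\varepsilon)p(B_{1-\varepsilon})$.

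**Lower bound.** If $f(s)>0$, let $\Pi_s(z)=f(s)|z|/\sigma$ for $z\le0$, and $\Pi_s(z)=+\infty$ for $z>0$. If $f(s)=0$, let $\Pi_s=0$. On the event in (11), $B\le0$ at all contacts. So for every $n$ the integrand is at most $\exp(-\int_S\min(\Pi_s(B_s),n)\,ds)$.

By the Feynman–Kac formula, the expectation of this bound is $\sqrt{2\pi}\int p\,\phi_{1-\varepsilon}$, where

$$\partial_s\phi=\tfrac12\partial_z^2\phi-\min(\Pi_s,n)\phi,\qquad\phi_\varepsilon=p .$$

Let $E_n(s)$ be the bottom of the spectrum of $-\frac12\partial_z^2+\min(\Pi_s,n)$. The energy identity gives $\frac{d}{ds}\|\phi_s\|_2^2\le-2E_n(s)\|\phi_s\|_2^2$ almost everywhere. Thus

$$e^{-D_\sigma}\le\sqrt{2\pi}\,\|p\|_2^2\,e^{-\int_SE_n}.$$

As $n\to\infty$, $E_n(s)$ increases to the ground-state energy of the linear potential on a half-line, which is $2^{-1/3}\omega(f(s)/\sigma)^{2/3}$. Monotone convergence gives

$$D_\sigma\ge2^{-1/3}\omega\,\sigma^{-2/3}\int f^{2/3}-O(1).$$

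**Upper bound.** Given a path that is nonpositive on $S$, each end piece stays below $\varepsilon/\sigma$ with probability at least $1/2$ when $\sigma$ is small. Hence

$$e^{-D_\sigma}\ge\tfrac14\,\mathbb E\big[e^{\sigma^{-1}\int B\,d\nu};\,B\le0\text{ on }S\big].$$

Let $\psi(z)$ be $\mathrm{Ai}(z-\omega)$, normalized in $L^2(0,\infty)$. The Airy equation and the virial identity give $\int\psi'^2=\omega/3$ and $\int z\psi^2=2\omega/3$. Let $Z$ be the stationary diffusion on $(0,\infty)$ with unit noise, drift $\psi'/\psi$ and invariant density $\psi^2$ (Ferrari and Spohn, 2005).

Fix a smooth positive function $y$ on $S$, and put $r=\sigma^{1/3}y$. Use as trial law that of the process $-r(s)\,Z(\int_\varepsilon^sr^{-2})$, which is negative and has unit noise. By Girsanov's theorem, its relative entropy with respect to the bridge on $S$ is at most

$$\frac12\int_S\mathbb E\Big[\Big(r'Z+\frac{\psi'(Z)}{r\,\psi(Z)}\Big)^2\Big]ds+O\Big(\log\frac1\sigma\Big)=\frac\omega6\int_S\frac{ds}{r^2}+O\Big(\log\frac1\sigma\Big).$$

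The logarithm accounts for the initial law and the two endpoint weights. Jensen's inequality now gives

$$\limsup_{\sigma\to0}\sigma^{2/3}D_\sigma\le\omega\Big[\int_S\frac{ds}{6y^2}+\frac23\int y\,d\nu\Big].$$

By approximation almost everywhere for $ds+\nu$, this extends to measurable $y$ bounded away from $0$ and $\infty$. Take $y=(2f)^{-1/3}$ clipped to $[1/n,n]$, except that $y=1/n$ on a null set carrying the singular part of $\nu$. As $n\to\infty$, the bracket decreases to $2^{-1/3}\int f^{2/3}$. ∎

## Appendix F. The noise-driven neuron: proof of Proposition 5

Let $a=1-I$. The interval satisfies $\sigma^2\log T\to a^2$ in probability (Freidlin and Wentzell, 1998). All limits below are in probability, and constants may depend on $\delta$, $\lambda$ and the currents.

The function $L^*\le0$ vanishes only at the current $1/(1-e^{-T})$, for which the noiseless neuron fires at time $T$. This current tends to $1$.

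Now take a trial current $1-a'$ with $0<a'<1$. Then $\sigma^2\log p_0\to-a'^2$, and

$$1-\bar V(t)=a'+\frac{(1-a')\sinh(T-t)-a'\sinh t}{\sinh T}\ge a'\big(1-e^{-(T-t)}\big),$$

$$\alpha^2v=\sigma^2\,\frac{\sinh t\,\sinh(T-t)}{\sinh T}\le\frac{\sigma^2}2 .$$

So $h=0$ and $\rho=\sqrt v$. Also $\kappa=b/\sqrt v\ge c/\sigma$ everywhere, so $\max(b,\rho)=b$ for small $\sigma$. By Theorem 3, $G_\lambda$ is then comparable to $\Xi(b)$.

We have $x=t-T+O(1)$ for $1\le t\le T-\delta$, and $\kappa\ge c\,e^{-(x+T)}/\sigma$ for $t\le1$.

If $a'<a$, then $\kappa^2/2=(a'^2+o(1))/\sigma^2$ on $[T/4,3T/4]$. Since $d\le\kappa$, we get $\Xi\ge cT\,e^{-(a'^2+o(1))/\sigma^2}$. Hence $\sigma^2\Xi\to\infty$.

If $a'>a$, choose $a''\in(a,a')$. Then $\kappa^2/2\ge a''^2/\sigma^2$ as soon as $T-t$ exceeds a constant. When $\kappa\ge2$ everywhere, definition (4) gives $\Xi\le C\sum_nU(\inf_{[n,n+1]}\kappa)$. Hence $\Xi\le CT\sigma^{-1}e^{-a''^2/\sigma^2}+o(1)\to0$.

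So $\sigma^2\tilde L_\lambda$ tends to $-\infty$ for $a'<a$, and to $-a'^2$ for $a'>a$. For small $\varepsilon>0$, with probability tending to one, its value at $a+\varepsilon$ exceeds its values at $a-\varepsilon$ and $a+2\varepsilon$. By concavity, every maximizer then lies between these last two points. ∎
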